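# WHERE ESSENTIAL SOLUTIONS EXIST: A CLASSIFICATION FOR FINITE-DIMENSIONAL CONVEX VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convex vector optimization problems with $n$ variables are considered, in which the objective and the compact feasible set depend continuously on a parameter in $\mathbb R^d$. The order is given by any closed convex pointed cone with nonempty interior in $\mathbb R^m$. Let $L$ be the set of parameters at which every solution is essential, and $E$ the set at which some solution is. All pairs $(L,E)$ that occur are determined. The answer does not depend on the cone and has three cases, $\min\{m,n\}=1$, $=2$ and $\ge 3$. With one extra variable, every such pair on the real line also arises from Hausdorff perturbations of a constraint set, under all hypotheses of the essentiality theorem of Fan, Cheng and Wang except uniqueness. Finally, for two linear objectives on a polytope perturbed in the Hausdorff metric, the existence of an essential solution is NP-complete and lower semicontinuity is coNP-complete.

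**Key words:** *essential solution, vector optimization, lower semicontinuity, analytic set, NP-completeness*

**Mathematics Subject Classification:** *90C31, 90C29, 54H05, 90C60*

## 1 Introduction

An efficient solution is called essential when every nearby problem has an efficient solution close to it. Two sets of parameters therefore describe the stability of a family of problems. One is the set $E$ where some solution is essential. The other is the set $L$ where all solutions are essential, that is, where the solution mapping is lower semicontinuous.

The notion goes back to Fort [6], whose theorem on semicontinuous mappings [7] is the usual tool for proving generic stability. Yu [15] studied it for weak solutions of vector problems, and Xiang and Zhou [14] for efficient solutions under perturbations of the objective. Fan, Cheng and Wang [5] treated a constraint $g(x)\in K$, with the closed set $K$ perturbed in the Hausdorff metric. By [5, Theorem 3.4], a solution is essential if the data are continuous, $g$ is open, a local inf-compactness condition holds, and no other feasible point has the same objective value. They also noted that $L\subset E$ and separated the two properties at one parameter [5, Example 2.5]. We ask what remains true without the uniqueness hypothesis.

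The closest earlier work we know concerns general set-valued mappings. Gregoriades [9] showed that $E$ is a $G_\delta$ set for compact-valued mappings. For mappings with analytic graph, he showed that $E$ is analytic, possibly not Borel, and that $L$ is coanalytic. Daniilidis and Pang [3] proved generic continuity of closed-valued semialgebraic mappings. For scalar problems, Komiya [11] gave a converse of Berge's maximum theorem, and Baes and Munari [2] constructed convex problems that are unstable at a given parameter. Ward [13] showed how a small number of variables restricts a single convex efficient set.

In this paper we determine the possible pairs $(L,E)$ for continuous convex families with compact feasible sets, $n$ variables, parameters in $\mathbb R^d$, and any prescribed closed convex pointed cone with nonempty interior in $\mathbb R^m$. The following conditions are necessary and sufficient.

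| $r=\min\{m,n,3\}$ | $L$ | $E$ | Relation |
|---|---|---|---|
| 1 | dense $G_\delta$ | dense $G_\delta$ | $L\subset E$ |
| 2 | $F_{\sigma\delta}$ | dense $G_\delta$ | $L\subset E$ |
| 3 | coanalytic | analytic | $L\subset G\subset E$ for some dense $G_\delta$ set $G$ |

The bounds "analytic" and "coanalytic" follow from [9]. Our contributions are the intermediate set $G$, the sharper bounds for vector problems with $r\le2$, and the examples attaining every pair. Section 2 fixes the setting, and Section 3 proves the classification. Section 4 transfers the examples to the model of [5] and gives the complexity results for linear data.

## 2 Preliminaries

Let $P$ be a nonempty complete separable metric space, and let $C\subset\mathbb R^m$ be a closed convex pointed cone with nonempty interior. Write $a\preceq b$ if $b-a\in C$. We study the problems

$$(VP_p)\qquad \min_{\preceq} f(x,p)\quad \text{s.t.}\quad x\in F(p),\qquad p\in P.$$

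**Definition 2.1.** The pair $(f,F)$ is a *convex family with $n$ variables* if $F:P\to2^{\mathbb R^n}$ is continuous with nonempty compact convex values, $f:\mathbb R^n\times P\to\mathbb R^m$ is continuous, and each $f(\cdot,p)$ is $C$-convex:
$$f((1-t)x+ty,p)\preceq(1-t)f(x,p)+tf(y,p),\qquad 0\le t\le1.$$

A point $y\in F(p)$ *dominates* $x$ if $f(x,p)-f(y,p)\in C\setminus\{0\}$. The solution set $S(p)$ consists of the undominated points of $F(p)$. For open $U\subset\mathbb R^n$, let $O(U)$ be the interior of $\{p:S(p)\cap U\neq\emptyset\}$, and put
$$\underline S(p)=\{x: p\in O(U)\text{ for every open }U\ni x\}.$$
Then $\underline S(p)\subset\overline{S(p)}\subset F(p)$. The *essential solutions* are the points of $S(p)\cap\underline S(p)$. Put
$$L(S)=\{p:S(p)\subset\underline S(p)\},\qquad E(S)=\{p:S(p)\cap\underline S(p)\ne\emptyset\}.$$
Thus $L(S)$ is the set where $S$ is lower semicontinuous (lsc).

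**Definition 2.2.** A pair $(L,E)$ of subsets of $P$ is *$r$-admissible* if it satisfies row $r$ of the table in Section 1.

The next example shows that the two sets cannot be classified separately.

**Example 2.3.** Let $A\subset\mathbb R$ be the complement of the Cantor set together with the endpoints of its gaps. Then $(A,\mathbb R)$ is 2-admissible and $(\emptyset,A)$ is 3-admissible. However, $A$ is not a $G_\delta$ set, because its trace on the Cantor set is countable and dense there. Hence $(A,A)$ is not admissible for any $r$.

We use three known results.

(F1) An upper semicontinuous (usc) mapping $P\to 2^{\mathbb R^n}$ with nonempty compact values is lsc on a dense set [7].

(F2) Projections of Borel subsets of $P\times\mathbb R^n$ are analytic. Every analytic subset of $P$ is the projection of a $G_\delta$ subset of $P\times\Theta$, where $\Theta$ is a Cantor set [10, Section 14].

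(F3) The minimal points of a nonempty compact convex subset of $\mathbb R^m$ form a connected set [12].

By (F3), a continuous $C$-convex map $f$ on a nonempty compact convex set $Q$ has a connected solution set. Indeed, $f(Q)\subset\operatorname{conv}f(Q)\subset f(Q)+C$, so $f(Q)$ and its convex hull have the same minimal set. The restriction of $f$ to the solution set is a closed map onto this minimal set, with convex fibres.

Fix a linear functional $\mu$ that is positive on $C\setminus\{0\}$, and put $\sigma=\mu\circ f$. Let $S_0(p)\subset S(p)$ be the set of minimizers of $\sigma(\cdot,p)$ on $F(p)$. By Berge's theorem, $S_0$ is usc with compact values and the minimum value is continuous. For $x\in F(p)$, the set
$$D(x,p)=\{y\in F(p):f(y,p)\preceq f(x,p)\}$$
is compact and convex, and the minimizers of $\sigma(\cdot,p)$ on it are solutions. Put
$$\Omega_j=\{(p,x):x\in F(p),\ \sigma(y,p)\le\sigma(x,p)-1/j\text{ for some }y\in D(x,p)\},$$
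$$T_k(p)=\{x\in F(p): f(\cdot,p)\text{ is constant on }[x,y]\text{ for some }y\in F(p),\ |x-y|\ge1/k\}.$$
By compactness, $\Omega_j$ and the graph of $T_k$ are closed. We call $x$ *tied* if it belongs to some $T_k(p)$.

Parts (i) and (ii) below are the argument of [5, Theorem 3.4]; see also [14].

**Lemma 2.4.** *Let $x\in F(p)$.*

(i) *If $p_k\to p$, there are $y_k\in S(p_k)$ with $d(y_k,D(x,p))\to0$.*

(ii) *If $x$ is a solution that is not essential, then $x$ is tied.*

(iii) *If $f(\cdot,p)$ is constant on a nondegenerate segment $[x,x']$, then $f(x,p)\preceq f(z,p)$ for every $z$ on the line through $x$ and $x'$.*

*Proof.* (i) Choose $x_k\in F(p_k)$ with $x_k\to x$, and $y_k\in S(p_k)\cap D(x_k,p_k)$. The sequence $(y_k)$ is bounded, and its cluster points lie in $D(x,p)$.

(ii) The objective is constant on the convex set $D(x,p)$. By (i), this set is not $\{x\}$.

(iii) If $z\notin[x,x']$, one endpoint lies strictly between $z$ and the other endpoint. Apply $C$-convexity to these three points. □

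## 3 Main Results

We begin with the necessary conditions. The first lemma does not use convexity. Its proof adapts the $G_\delta$ argument of [9, Theorem 2.1].

**Lemma 3.1.** *The pair $(L(S),E(S))$ is 3-admissible, and $\{p:\underline S(p)\ne\emptyset\}$ is a $G_\delta$ set.*

*Proof.* Both
$$\operatorname{gph}S=\operatorname{gph}F\setminus\bigcup_j\Omega_j\quad\text{and}\quad\operatorname{gph}\underline S=\bigcap_k\bigcup_{x\in\mathbb R^n}O(B(x,1/k))\times B(x,1/k)$$
are $G_\delta$ sets. By (F2), $E(S)$ and $P\setminus L(S)$ are analytic.

For any continuous $\beta:\mathbb R^n\times P\to[0,\infty)$,
$$\{p:\beta(x,p)=0\text{ for some }x\in\underline S(p)\}=\bigcap_k\bigcup_{x\in\mathbb R^n}\{p\in O(B(x,1/k)):\beta(x,p)<1/k\}.$$
The inclusion from left to right is clear. Conversely, let $x_k$ witness the $k$th condition. Then $d(x_k,F(p))<1/k$, so $(x_k)$ has a cluster point $x$, and $\beta(x,p)=0$. Every neighborhood of $x$ contains some $B(x_k,1/k)$, so $x\in\underline S(p)$.

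The displayed set is therefore $G_\delta$. Taking $\beta=0$ gives the last assertion. Taking $\beta(x,p)=|\sigma(x,p)-\min_{F(p)}\sigma(\cdot,p)|$ shows that
$$G=\{p:S_0(p)\cap\underline S(p)\ne\emptyset\}$$
is $G_\delta$. Clearly $L(S)\subset G\subset E(S)$. Finally, $G$ contains every point where $S_0$ is lsc, so it is dense by (F1). □

Call $x\in F(p)$ *robustly dominated* if a single feasible point dominates every feasible point in some neighborhood of $x$.

**Lemma 3.2.** *A point $x\in F(p)\setminus S(p)$ is robustly dominated in each of the following cases.*

(i) *$m\le2$.*

(ii) *$D(x,p)$ has an interior point.*

(iii) *$n\le2$ and $x$ is tied.*

*Proof.* We omit $p$.

(i) The case $m=1$ is clear. For $m=2$ we may assume $C=\mathbb R^2_+$. Let $y$ dominate $x$, with $f_1(y)<f_1(x)$, say. If $y$ minimizes $f_2$ on $F$, it dominates all feasible points near $x$. Otherwise, moving $y$ slightly towards a minimizer of $f_2$ makes both inequalities strict.

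(ii) Let $V\neq\{0\}$ be the span of $f(x)-f(D(x))$. Choose $z_1,\dots,z_l\in D(x)$ so that the vectors $c_i=f(x)-f(z_i)\in C$ form a basis of $V$. Take $z_0\in\operatorname{int}D(x)$, and put $y=(z_0+\dots+z_l)/(l+1)\in\operatorname{int}D(x)$. Then
$$f(x)-f(y)\in\frac{c_1+\dots+c_l}{l+1}+(C\cap V).$$
Thus $f(x)-f(y)$ is a nonzero interior point of $C\cap V$ relative to $V$. Since $f(z)-f(y)\in V$ for $z\in D(x)$, there is an open $W\ni x$ such that $y$ dominates every point of $W\cap D(x)$.

Fix $t\in(0,1)$ with $(1-t)x+ty\in W$. This point is interior to $D(x)$. For all $z$ near $x$, the point $z'=(1-t)z+ty$ therefore lies in $W\cap D(x)$, and
$$(1-t)(f(z)-f(y))\succeq f(z')-f(y)\in C\setminus\{0\}.$$
As $C$ is pointed, $y$ dominates $z$.

(iii) Let $f$ be constant on a nondegenerate segment $[x,x']\subset F$, and let $y$ dominate $x$. By Lemma 2.4(iii), the points $x,x',y\in D(x)$ are not collinear. Hence $n=2$ and (ii) applies. □

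With two variables and three objectives, $S(p)$ need not be closed, so a point of $\underline S(p)$ need not be a solution. Connectedness supplies a replacement.

**Lemma 3.3.** *If $\min\{m,n\}\le2$ and $\underline S(p)\neq\emptyset$, then $p\in E(S)$.*

*Proof.* Let $x\in\underline S(p)$. We may assume $x\notin S(p)$. Being a limit of solutions, $x$ is not robustly dominated. By Lemma 3.2(i) and (ii), $n\le2$ and $D=D(x,p)$ is a segment.

The minimizers of $\sigma(\cdot,p)$ on $D$ form a subsegment $I\subset S(p)$, possibly a point, with $x\notin I$. Let $y$ be the point of $I$ nearest to $x$. We show that $y$ is essential.

Let $p_k\to p$. Choose $x_k\in S(p_k)$ with $x_k\to x$. Since $D(y,p)\subset I$, Lemma 2.4(i) gives $y_k\in S(p_k)$ with $d(y_k,I)\to0$. Fix $c_0\in\operatorname{int}C$. There are $\varepsilon_k\to0$ such that $x_k$ and $y_k$ belong to the compact convex set
$$Q_k=\{z\in F(p_k):f(z,p_k)\preceq f(x,p)+\varepsilon_kc_0\}.$$
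By compactness, $\sup_{z\in Q_k}d(z,D)\to0$.

A point dominating a point of $Q_k$ lies in $Q_k$. Hence $S(p_k)\cap Q_k$ is the solution set of $f(\cdot,p_k)$ on $Q_k$, and is connected. Its orthogonal projection onto the line of $D$ is an interval containing the projections of $x_k$ and $y_k$. Since $y$ lies between $x$ and every point of $I$, its distance from this interval tends to zero. Consequently $d(y,S(p_k))\to0$. □

**Theorem 3.4.** *For every convex family, $(L(S),E(S))$ is $r$-admissible, where $r=\min\{m,n,3\}$.*

*Proof.* Lemma 3.1 settles $r=3$. For $r\le2$, Lemmas 3.1 and 3.3 show that $E(S)$ is a dense $G_\delta$ set.

Let $B,B',U$ range over open balls with rational centres and radii, and put
$$A_{k,B'}=\{p:S(p)\cap T_k(p)\cap\overline{B'}\ne\emptyset\}.$$
By Lemma 2.4(ii),
$$P\setminus L(S)=\bigcup_k\ \bigcup_{\overline{B'}\subset B}\big(A_{k,B'}\setminus O(B)\big).\tag{3.1}$$

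Let $r=1$. Every tied solution belongs to $S_0(p)$. This is clear if $m=1$, and follows from Lemma 2.4(iii) if $n=1$. Thus $S\cap T_k=S_0\cap T_k$ has closed graph, each $A_{k,B'}$ is closed, and $L(S)$ is $G_\delta$ by (3.1). It contains every point where $S_0$ is lsc, so it is dense.

Let $r=2$. Since $F$ is lsc and $\Omega_j$ is closed, the sets
$$P_{U,j}=\{p:(p,z)\in\Omega_j\text{ for all }z\in U\cap F(p)\}$$
are closed. By Lemma 3.2, every tied $x\in F(p)\setminus S(p)$ lies in a ball $U$ such that $p\in P_{U,j}$ for some $j$. By compactness, $p\notin A_{k,B'}$ if and only if there is a finite, possibly empty, list $(U_i,j_i)$ with
$$p\in\bigcap_iP_{U_i,j_i}\qquad\text{and}\qquad T_k(p)\cap\overline{B'}\subset\bigcup_iU_i.$$
The first condition is closed in $p$, the second is open, and there are countably many lists. Hence $A_{k,B'}$ is $G_\delta$, and $L(S)$ is $F_{\sigma\delta}$ by (3.1). □

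We turn to the examples. For the rest of this section $P=\mathbb R^d$ with $d\ge1$, and
$$\kappa(p)=\sum_{i=1}^d e^{-p_i}.$$
Monotonicity in $p$ means monotonicity in each coordinate. The next lemma builds an objective from a prescribed contact set. The idea comes from the inverse maximum theorem [11] and the smooth convex functions with prescribed minimizers in [1].

**Lemma 3.5.** *Let $\psi:\mathbb R^l\to\mathbb R$, $l\ge0$, be convex and of class $C^\alpha$, where $\alpha\in\{1,\infty\}$. Let $\Gamma\subset P\times\mathbb R^l\times[0,\infty)$ be closed, with all sections $\Gamma(p)$ in one compact set. Suppose that $(v,s)\in\Gamma(p)$ implies $\{v\}\times[0,s]\subset\Gamma(p)$, and that every set $\{(v,s)\in\Gamma(p):\nabla\psi(v)=\ell\}$ is convex. Then there is a $C^\alpha$ function $h\ge0$ on $P\times\mathbb R^l\times\mathbb R$ such that*

(i) *$\kappa(p)+\psi(v)+h(p,v,s)$ is jointly convex and nonincreasing in $p$, and $0\le\partial_sh\le1$;*

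(ii) *$h=0$ on $\Gamma$, while $h>0$ and $\partial_sh>0$ at every point outside $\Gamma$ with $s\ge0$.*

*Proof.* Put $\Psi=\kappa+\psi$. Fix $(p^0,v^0,s^0)\notin\Gamma$ with $s^0\ge0$, and let
$$\Gamma_0=\{(v,s)\in\Gamma(p^0):\nabla\psi(v)=\nabla\psi(v^0)\}.$$
There is an affine function $b(v,s)$ with $\partial_sb>0$, $b(v^0,s^0)>0$, and $b<0$ on $\Gamma_0$. If $\Gamma_0\neq\emptyset$, obtain it by strictly separating $(v^0,s^0)$ from the closed convex set $\Gamma_0-(\{0\}\times\mathbb R_+)$ and adding a small positive multiple of $s$.

Let $a(p,v)$ be the tangent affine function of $\Psi$ at $(p^0,v^0)$. The nonnegative function $\Psi-a$ vanishes only where $p=p^0$ and $\nabla\psi(v)=\nabla\psi(v^0)$. It tends to infinity with $|p|$, uniformly in $v$. It therefore has a positive lower bound on $\Gamma\cap\{b\ge0\}$.

For small $\varepsilon>0$, the affine function $A=a+\varepsilon b$ thus satisfies $A\le\Psi$ on $\Gamma$ and $A>\Psi$ at the chosen point. It is decreasing in $p$, and $0<\partial_sA\le1$. Choose countably many such functions $A_j$ so that the open sets $\{A_j>\Psi\}$ cover $\{s\ge0\}\setminus\Gamma$.

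Let $\phi(t)=\int_0^te^{-1/\tau}d\tau$ for $t>0$, and $\phi(t)=0$ otherwise. Put
$$h=\sum_jc_j\,\phi(A_j-\Psi),$$
where $c_j>0$, $\sum c_j\le1$, and the $c_j$ are small enough for the series to converge in $C^\alpha$ on compact sets. Then (ii) holds and $0\le\partial_sh\le1$.

The function $(\xi,\zeta)\mapsto\zeta+\phi(\xi-\zeta)$ is convex and nondecreasing in both arguments. Hence each $\Psi+\phi(A_j-\Psi)$ is convex and nonincreasing in $p$. The same holds for $\Psi+h$, which is a countable convex combination of these functions and $\Psi$. □

**Lemma 3.6.** *Let $G\subset P$ be a dense $G_\delta$ set. There is a continuous $u:G\to[0,1]$ that has no limit at any point of $P\setminus G$. Let $u^-,u^+$ be its lower and upper limits on $P$. There is a $C^\infty$ function $\eta$ on $P\times\mathbb R$ such that $\kappa+\eta$ is convex and nonincreasing in $p$, and for $w\in[0,1]$,*
$$0\le\eta(p,w)\le1,\qquad \eta(p,w)=0\iff u^-(p)\le w\le u^+(p).$$

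*Proof.* If $G=P$, take $u=0$. Otherwise write $P\setminus G=\bigcup_{k\ge1}Z_k$ with $Z_k$ nonempty, closed and nowhere dense, and put
$$u(q)=\sum_{k\ge1}4^{-k}\sin^2\frac1{d(q,Z_k)},\qquad q\in G.$$
Let $p\notin G$, and let $k$ be the first index with $p\in Z_k$. The earlier terms are continuous at $p$. In each ball around $p$, the distance to $Z_k$ takes all small positive values. As $G$ is dense, the $k$th term has oscillation $4^{-k}$ at $p$ along $G$. The later terms sum to at most $4^{-k}/3$, so $u$ has no limit at $p$.

Apply Lemma 3.5 with $l=0$ to the closed sets $\{0\le s\le u^+(p)\}$ and $\{0\le s\le1-u^-(p)\}$, obtaining $h^+$ and $h^-$. Then $\eta(p,w)=\frac12\big(h^+(p,w)+h^-(p,1-w)\big)$ has the required properties. □

Only the next lemma depends on the shape of the cone.

**Lemma 3.7.** *Let $r\in\{2,3\}$, and let $N$ be the support function of a compact convex set $M\subset\mathbb R^{r-1}$ with $0\in\operatorname{int}M$. Let $\Theta$ be a point if $r=2$ and a Cantor set if $r=3$. There are a convex $C^1$ function $\psi$ on $\mathbb R^{r-1}$ and a continuous injection $(\theta,t)\mapsto v_\theta(t)$ of $\Theta\times[0,1]$ into $\mathbb R^{r-1}$, affine in $t$, such that*

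(i) *$\nabla\psi(v_\theta(t))=\ell_\theta$ does not depend on $t$, and $\theta\mapsto\ell_\theta$ is injective;*

(ii) *$\psi(v)-\psi(v')\le N(v-v')$ for all $v,v'$;*

(iii) *for $v=v_\theta(t)$ and $v'=v_{\theta'}(t')$, equality holds in* (ii) *if and only if $\theta'=\theta$ and $t'\ge t$.*

*If $M$ is a polytope, $\psi$ can be taken $C^\infty$.*

*Proof.* For $r=2$, take $\psi(v)=N(1)v$ and $v_\theta(t)=-t$.

For $r=3$, take $\psi(v)=\max_{\ell\in M}\big(\langle\ell,v\rangle-|\ell|^2/2\big)$. Its gradient is the metric projection onto $M$. The boundary of $M$ has at most countably many corners, so it contains a Cantor set $\Theta$ on which the outer unit normal $\nu_\theta$ is unique, and hence continuous. Put $v_\theta(t)=\theta+(1-t)\nu_\theta$.

If $M$ is a polygon, choose instead an edge $[\ell_1,\ell_2]$ with outer normal $\nu$ and a Cantor set $\Theta\subset\mathbb R$. Put
$$\psi(v)=\log\big(e^{\langle\ell_1,v\rangle}+e^{\langle\ell_2,v\rangle}\big),\qquad v_\theta(t)=\theta(\ell_1-\ell_2)-t\nu.$$

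In every case (i) holds, $\nabla\psi$ takes values in $M$, and $v_\theta(t)=v_\theta(0)-t\nu_\theta$ for a vector $\nu_\theta$ with $\langle\ell_\theta,\nu_\theta\rangle=N(\nu_\theta)>0$. Integrating $\nabla\psi$ along $[v',v]$ gives (ii). Equality forces $\psi$ to be affine on this segment, so $\nabla\psi(v)=\nabla\psi(v')$ and $\theta=\theta'$. For $\theta=\theta'$, equality reads $(t'-t)N(\nu_\theta)=N((t'-t)\nu_\theta)$, which holds exactly when $t'\ge t$. □

**Theorem 3.8.** *Let $P=\mathbb R^d$, $r=\min\{m,n,3\}$, and let $(L,E)$ be $r$-admissible. For the given cone $C$, there is a convex family with $n$ variables such that $L(S)=L$ and $E(S)=E$. Its feasible set is a fixed box, and $f$ is jointly $C$-convex in $(x,p)$ and of class $C^1$. If $r\le2$ or $C$ is polyhedral, $f$ is of class $C^\infty$.*

*Proof.* **Step 1: reduction.** Fix $n-r$ variables at zero, and let $f$ take values in an $r$-dimensional subspace through an interior point of $C$. This reduces the problem to $m=n=r$. Choose the last basis vector in $\operatorname{int}C$ and the others in $\ker\mu$. Then
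$$C=\{(v,z)\in\mathbb R^{r-1}\times\mathbb R:z\ge N(v)\}.$$
For $r\ge2$, the function $N$ is as in Lemma 3.7, which supplies $\psi$, $\Theta$ and $v_\theta$. For $r=1$, let $\Theta$ be a point and let $N$, $\psi$ and $v_\theta$ be zero.

If $r=3$, split $\Theta$ into two disjoint Cantor sets $\Theta_1,\Theta_2$. Otherwise put $\Theta_1=\Theta$ and $\Theta_2=\emptyset$. Choose a dense $G_\delta$ set $G$ with $L\subset G\subset E$, taking $G=E$ if $r\le2$. Take $u$ and $\eta$ from Lemma 3.6. Fix a dense sequence of distinct points $q_k\in G$, chosen in $L$ if $r=1$.

**Step 2: encoding the sets.** Every $G_\delta$ set is the zero set of a usc function into $[0,1]$. Indeed, if its complement is the union of closed sets $Z_j$, take $\sum_{j\ge1}2^{-j}\mathbf 1_{Z_j}$. We use such functions to define sets $\Delta(p,\theta)\subset[0,1]^2$, with coordinates $(t,s)$.

If $r=1$, let $\tau$ have zero set $L$, and put $\Delta(p,\theta)=\{0\}\times[0,\tau(p)]$.

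If $r\ge2$, there are $G_\delta$ sets $W_k\subset P\times\Theta_1$, $k\ge1$, whose projections have union $P\setminus L$. For $r=2$ this holds because $L$ is $F_{\sigma\delta}$, and for $r=3$ it follows from (F2). Remove $\{q_1,q_2,\dots\}\times\Theta_1$ from each $W_k$, and then add $\{q_k\}\times\Theta_1$ to $W_k$ if $q_k\notin L$. This preserves both properties. Let $\tau_k$ have zero set $W_k$, and define the Minkowski sum
$$\Delta(p,\theta)=\sum_{k\ge1}2^{-k}\operatorname{conv}\{(0,0),(0,1),(\tau_k(p,\theta),0)\},\qquad\theta\in\Theta_1.$$

If $r=3$, choose also a $G_\delta$ set $W_0\subset P\times\Theta_2$ with projection $E$, and enlarge it to contain $G\times\Theta_2$. Let $\tau_0$ have zero set $W_0$, and put
$$\Delta(p,\theta)=[0,\tau_0(p,\theta)]\times[0,1],\qquad\theta\in\Theta_2.$$

Each $\Delta(p,\theta)$ is compact, convex, and stable under decreasing $s$ towards $0$. The mapping $\Delta$ has closed graph because the functions $\tau,\tau_k$ are usc; for the infinite sum, use a diagonal subsequence.

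Write the rightmost face of $\Delta(p,\theta)$ as $\{\bar t(p,\theta)\}\times[0,\gamma(p,\theta)]$. On $\Theta_2$ we have $\bar t=\tau_0$ and $\gamma=1$. The rightmost face of a Minkowski sum is the sum of the rightmost faces, so for $r\ge2$ we have $\gamma=\sum_k2^{-k}\mathbf 1_{W_k}$ on $P\times\Theta_1$. In all cases,
$$p\in L\iff\gamma(p,\cdot)=0\text{ on }\Theta_1,\qquad\text{and}\qquad\gamma(q_k,\cdot)\le2^{-k}\text{ on }\Theta_1.\tag{3.2}$$

**Step 3: the objective.** By Lemma 3.7(i), Lemma 3.5 applies to
$$\Gamma(p)=\{(v_\theta(t),s):\theta\in\Theta,\ (t,s)\in\Delta(p,\theta)\}.$$
With the resulting function $h$, define
$$f(v,w,p)=(v,H(v,w,p)),\qquad H(v,w,p)=3\kappa(p)+\psi(v)+h(p,v,\eta(p,w)).\tag{3.3}$$
The feasible set is $V\times[0,1]$, where $V$ is a box containing every $v_\theta(t)$.

The function $\kappa(p)+\psi(v)+h(p,v,\xi-\zeta)+2\zeta$ is convex, nonincreasing in $p$, nondecreasing in $\xi$, and strictly increasing in $\zeta$. Substituting $\xi=\kappa+\eta$ and $\zeta=\kappa$ shows that $H$ is jointly convex and strictly decreasing in $p$. Hence $f$ is jointly $C$-convex, and it has the stated smoothness.

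**Step 4: the solutions.** Put $\bar v_\theta(p)=v_\theta(\bar t(p,\theta))$, and let $V_2$ be the compact set $\{v_\theta(0):\theta\in\Theta_2\}$. We prove four claims.

(a) *A feasible point $(v_\theta(t),w)$ with $(t,\eta(p,w))\in\Delta(p,\theta)$ is a solution if and only if $t=\bar t(p,\theta)$. Every solution not of this form satisfies $\eta(p,w)=0$.*

For such a point, with $v=v_\theta(t)$, the relation $f(v',w',p)\preceq f(v,w,p)$ means
$$\psi(v)-\psi(v')-h(p,v',\eta(p,w'))\ge N(v-v').$$
By Lemmas 3.5(ii) and 3.7, this holds exactly when $v'=v_\theta(t')$ with $t'\ge t$ and $(t',\eta(p,w'))\in\Delta(p,\theta)$. The two values then differ exactly when $t'>t$. (For $r=1$ the same description holds with $t=t'=0$.) Since $\eta(p,\cdot)$ has a zero in $[0,1]$, the first assertion follows.

If $(v,\eta(p,w))\notin\Gamma(p)$ and $\eta(p,w)>0$, replacing $w$ by $u^-(p)$ strictly decreases $H$, by Lemma 3.5. This proves the second assertion.

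(b) *If $p\in G$ and $(v,w)\in S(p)$, then $(v,u(p))$ is an essential solution.*

Whenever $(v',w')\in S(q)$, also $(v',u^-(q))\in S(q)$, since the replacement does not increase $H$. Let $p_k\to p$. As $D((v,w),p)\subset\{v\}\times[0,1]$, Lemma 2.4(i) gives $(v_k,w_k)\in S(p_k)$ with $v_k\to v$. The solutions $(v_k,u^-(p_k))$ converge to $(v,u(p))$.

(c) *If $r=3$ and $(p,\theta)\in W_0$, then $(v_\theta(0),w)$ is an essential solution for every $w\in[0,1]$.*

By (a), $(\bar v_\theta(q),w)\in S(q)$ for every $q$. Upper semicontinuity gives $\tau_0(q,\theta)\to\tau_0(p,\theta)=0$ as $q\to p$.

(d) *If $(v,w)$ is an essential solution at $p$ and $v\notin V_2$, then $p\in G$ and $w=u(p)$.*

Let $0<\varepsilon<d(v,V_2)$, with $d(v,\emptyset)=\infty$, and let $U$ be the open $\varepsilon$-ball around $(v,w)$. Fix $q\in G\cap O(U)$. Choose a subsequence $q_{k_i}\to q$ in $O(U)$ and points $(v_i,w_i)\in S(q_{k_i})\cap U$.

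For $\theta\in\Theta_2$ we have $\bar v_\theta(q_{k_i})\in V_2$, because $G\times\Theta_2\subset W_0$. Since $v_i\notin V_2$, (a) and (3.2) give $\eta(q_{k_i},w_i)\le2^{-k_i}$. Any cluster point $w'$ of $(w_i)$ thus satisfies $\eta(q,w')=0$, so $w'=u(q)$. Hence $|u(q)-w|\le\varepsilon$ for all $q\in G\cap O(U)$.

Since $O(U)$ is a neighborhood of $p$ and $\varepsilon$ is arbitrarily small, $u$ has the limit $w$ at $p$. Lemma 3.6 now gives (d).

**Step 5: conclusion.** Let $p\in L$. By (a) and (3.2), every solution has $w=u(p)$ or $v\in V_2$. It is essential by (b) or (c).

Let $p\notin L$. Then $\gamma(p,\theta)>0$ for some $\theta\in\Theta_1$. By (a), $(\bar v_\theta(p),w)$ is a solution for all $w$ in a nondegenerate interval. Since $\bar v_\theta(p)\notin V_2$, at most one of these solutions is essential, by (d). Thus $L(S)=L$.

If $p\in E$, an essential solution exists by (b) for $r\le2$ and by (c) for $r=3$. If $p\notin E$, then $p\notin G$, so by (d) an essential solution would have the form $(v_\theta(0),w)$ with $\theta\in\Theta_2$. But $\tau_0(p,\theta)>0$, so (a) shows that this point is not a solution. Thus $E(S)=E$. □

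**Remark 3.9.** 1) Theorems 3.4 and 3.8 together give the classification. Since Lemma 3.1 does not use convexity, dropping convexity from Definition 2.1 produces no pairs beyond row 3.

2) The smooth data cannot in general be replaced by semialgebraic data. For such data, [3] applied to $p\mapsto\overline{S(p)}$ shows that $L(S)$ contains a dense open set.

## 4 Applications

We now return to the model of [5], with a fixed objective:
$$(VP_K)\qquad\min_{\preceq}f(z)\quad\text{s.t.}\quad z\in X,\ g(z)\in K.$$
Here $g:X\to Y$, and the parameter $K$ ranges over all nonempty closed subsets of $Y$ with the Hausdorff distance. The local inf-compactness condition of [5] at $\bar z$ requires the sets $\{z\in g^{-1}(K'):f(z)\preceq f(z')\}$ to lie in one compact set for all $K'$ near $K$ and $z'$ near $\bar z$.

We first consider a single linear constraint function.

**Corollary 4.1.** *Let $1\le r\le\min\{m,3\}$, and let $(L,E)$ be an $r$-admissible pair in $\mathbb R$. There are a box $Q\subset\mathbb R^r$ and a $C$-convex objective on $X=Q\times\mathbb R$, as smooth as in Theorem 3.8, with the following properties for the open mapping $g(x,y)=y$. Problem $(VP_K)$ is solvable exactly when $K$ is bounded above. For such $K$,*

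(i) *the local inf-compactness condition holds at every point of $X$;*

(ii) *an essential solution exists if and only if $\max K\in E$;*

(iii) *the solution mapping is lsc at $K$ if and only if $\max K\in L$.*

*Proof.* Use (3.3) with $d=1$, treating the parameter as the variable $y$. Since $H$ is strictly decreasing in $y$, there is no solution if $K$ is unbounded above. Otherwise the solution set is $S(\max K)\times\{\max K\}$, with $S$ as in Theorem 3.8.

The function $K\mapsto\max K$ is 1-Lipschitz, and translations of $K$ realize all nearby values. Hence $(x,\max K)$ is essential exactly when $x$ is essential at the parameter $\max K$. This proves (ii) and (iii).

For (i), $y\le\max K+1$ on all nearby feasible sets. Moreover, $f(z)\preceq f(z')$ implies $3e^{-y}+\min_V\psi\le H(z)\le H(z')$, which bounds $y$ from below. □

For instance, there are two $C^\infty$ convex objectives of three variables for which all solutions are essential exactly when $\max K$ is rational. With three such objectives of four variables, the values of $\max K$ admitting an essential solution can form a non-Borel set. These problems satisfy every hypothesis of [5, Theorem 3.4] except uniqueness.

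Our second case is linear. Let $X=Y=\mathbb R^n$, let $g$ be the identity, let $C=\mathbb R^2_+$, and let $f:\mathbb R^n\to\mathbb R^2$ be linear of rank two. For a polytope $K$, the uniqueness hypothesis cannot be weakened at all.

**Lemma 4.2.** *A solution $x$ on a polytope $K$ is essential if and only if no other point of $K$ has the value $f(x)$.*

*Proof.* Sufficiency is [5, Theorem 3.4]. Conversely, let $x'\in K\setminus\{x\}$ have the same value. Choose $z$ with $f(z)=(-1,-1)$, and put
$$R_\varepsilon y=y+\varepsilon\langle x'-x,y\rangle z,\qquad\varepsilon>0.$$
Then $R_\varepsilon K\to K$ as $\varepsilon\to0$. Since $K$ is a polytope, there is $\delta>0$ such that $2y-x\in K$ for all $y\in K\cap B(x,\delta)$. For such $y$, the point $y'=y+(x'-x)/2$ belongs to $K$, and
$$f(R_\varepsilon y')-f(R_\varepsilon y)=\tfrac{\varepsilon}{2}|x'-x|^2(-1,-1).$$
Hence the problem on $R_\varepsilon K$ has no solution in $B(x,\delta/2)$ when $\varepsilon$ is small. □

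A given rational solution can therefore be tested by linear programming. Deciding whether some solution passes the test, or whether all do, is hard. Our proof uses the large planar shadow of the Klee–Minty cube [8], which we verify directly. Disser and Skutella [4] proved related hardness results for parametric linear programs.

**Theorem 4.3.** *Let the input be a rational linear map $f:\mathbb R^n\to\mathbb R^2$ of rank two and a nonempty polytope $K$ given by rational inequalities, with $n$ part of the input. Deciding whether $(VP_K)$ has an essential solution is NP-complete. Deciding whether its solution mapping is lsc at $K$ is coNP-complete.*

*Proof.* By Lemma 4.2, whether $x$ is a solution, and whether it is essential, depends only on the cone of feasible directions at $x$. Both properties are thus constant on the relative interior of each face, and both can be tested by linear programming. Every nonempty face has a relative interior point of polynomial size, namely a barycentre of at most $n+1$ vertices. This proves membership in NP and coNP, respectively.

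For hardness, let $k\ge2$, $x_0=0$, and
$$a_i=x_i-\tfrac13x_{i-1},\qquad b_i=1-x_i-\tfrac13x_{i-1},\qquad\Pi=\{x\in\mathbb R^k:a_i,b_i\ge0,\ 1\le i\le k\}.$$
On $\Pi$ we have $0\le x_i\le1$ and $a_i+b_i\ge1/3$. The vertices are obtained by choosing, for each $i$, which of $a_i,b_i$ vanishes. These choices give $x_i\le1/3$ and $x_i\ge2/3$, respectively. By backward recursion, $x_k$ therefore determines the vertex.

Put $f(x)=(-x_k,c(x))$, where $c=\sum_i9^{i-k}a_i$. Since $a_ib_i=a_i-x_i^2+x_{i-1}^2/9$, summation gives
$$c(x)=x_k^2+\sum_{i=1}^k9^{i-k}a_ib_i.\tag{4.1}$$
Thus the vertices are mapped to distinct points of the arc $\{(-t,t^2):0\le t\le1\}$, and $f$ has rank two. By (4.1), every vertex is a solution on $\Pi$.

The value of any solution lies on an edge of the polygon $f(\Pi)$. The preimage of that edge is a face with exactly two vertices. Hence every solution lies on an edge of $\Pi$ and is the only point of $\Pi$ with its value.

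Now let $K$ be a polytope in variables $(x,y)$ that projects onto $\Pi$, and keep the objective $f(x)$. Its solutions are the points above solutions on $\Pi$. By Lemma 4.2, such a point is essential exactly when its fibre is a singleton.

Take a 3-CNF formula in variables $X_1,\dots,X_k$, with at least one clause. For a literal $\ell$, put $s_\ell=a_i$ if $\ell=X_i$ and $s_\ell=b_i$ if $\ell=\neg X_i$. Vertices of $\Pi$ correspond to truth assignments, with $\ell$ true exactly when $s_\ell=0$.

For the first problem, add one variable $y_j$ for each clause, subject to
$$0\le y_j\le s_\ell(x)\quad\text{for every literal }\ell\text{ of clause }j.$$
The fibre over $x$ is a singleton exactly when every clause contains a literal with $s_\ell(x)=0$. A satisfying assignment gives such a vertex. Conversely, any such $x$ gives a satisfying assignment, because $a_i$ and $b_i$ never vanish together. Thus an essential solution exists if and only if the formula is satisfiable.

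For the second problem, first replace the formula by the conjunction of two copies on disjoint variables, and build $\Pi$ for all these variables. Add one variable $y$, subject to
$$0\le y\le\sum_{\ell\text{ in clause }j}s_{\neg\ell}(x)\quad\text{for every }j.$$
A satisfying assignment gives a vertex with a nondegenerate fibre. Conversely, suppose a solution $x$ has a nondegenerate fibre. Since $x$ lies on an edge, $a_ib_i=0$ for all but at most one index $i$. Thus $x$ determines a truth assignment for one of the two copies, and the positivity of the sums shows that this copy is satisfied. Hence the solution mapping is lsc at $K$ if and only if the formula is unsatisfiable. Both constructions take polynomial time. □
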